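# Randomized Encoding Is Universal for Approximate Lower-Level Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bilevel problems whose upper objective is the expected loss of a randomized approximate solution of a nonconvex lower-level problem. Saxena and Aggarwal (2026) made this objective regular in constrained reinforcement learning by randomly encoding the signals through which the upper-level variable enters training. We prove a converse: in the worst case over the lower-level loss, no method is substantially more regular than encoding.

For every dimension $d$ and every accuracy, we construct one smooth Polyak–Łojasiewicz (PL) problem, with condition number $O(\log d)$ and polynomially many variables, such that every Lipschitz response to it yields an encoding of its input that is Lipschitz in total variation. This holds for every metric space of upper-level variables, every bounded Lipschitz signal, and every randomized response, without computational restrictions. Gradient descent with encoded gradients matches the resulting lower bound up to polylogarithmic factors. The optimal sensitivity is polylogarithmic for averages of bounded scalar rewards, and is the Frobenius norm, up to such factors, for a linear signal. For reward design under the PL condition, we also obtain an unbiased hypergradient whose second moment depends only polylogarithmically on the lower-level accuracy.

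## 1 Introduction

In a bilevel problem, an upper-level variable is judged by the outcome of a training problem that it parameterizes. Reward design, meta-learning and data reweighting all have this form. Gradient methods for the upper level need the outcome of training to change slowly with that variable. Strong convexity of the lower level guarantees this. Its usual nonconvex substitute, the PL condition, guarantees that the *set* of solutions changes slowly. It does not say how a solver should choose a point of that set.

Saxena and Aggarwal (2026) avoid the difficulty in constrained reinforcement learning (RL). They define the upper objective through the law of an approximate solution, and they replace every sampled reward and constraint value by a scaled random sign with the same mean. The upper-level variable then affects only the probabilities of these signs. As a result, the objective is smooth however unstable the training iterates are.

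Their construction raises a general question: **which bilevel problems admit a regular approximate response, and how regular can it be?** Encoding seems to deliver more than is needed. It makes the output law Lipschitz in total variation, whereas the upper level only tests that law against Lipschitz losses. For a strongly convex problem the difference is large, since the exact minimizer is Lipschitz without any noise. One might expect some regularized or randomized solver to recover this advantage for PL problems.

We show that none does. We build a PL problem whose approximate solutions must store the square root of a probability distribution concentrated near the input signal. Squaring turns Euclidean distance into total variation. Thus a regular response to this problem *is* an encoding, after a fixed post-processing step.

The contributions are the following.

- **Universality of encoding.** One PL problem converts every Lipschitz response into an encoding, simultaneously for all upper-level spaces and signals (Theorem 2).
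- **Optimal sensitivity for every signal.** Encoded gradient descent gives the reverse bound (Theorem 1). The optimal sensitivity is therefore governed by a quantity that involves no optimization problem (Theorem 3). We compute it for three standard couplings.
- **Consequences for bilevel RL.** When the upper-level variable enters through rewards and the PL condition holds, the hypergradient second moment can be polylogarithmic in the accuracy (Theorem 4). When it enters the policy, every accurate response can be forced to have sensitivity $\widetilde\Omega(\sqrt d)$, even with one state and two actions (Corollary 1).

## 2 Related Work

### 2.1 Bilevel Optimization with a Nonconvex Lower Level

PL-type conditions underlie the analyses of Kwon et al. (2024) and Chen et al. (2024). They make the solution set Lipschitz in Hausdorff distance; see, for example, Masiha et al. (2025). Single-valued responses have required further hypotheses. Saxena et al. (2026) assume a nondegenerate local branch with bounded sensitivity. Masiha et al. (2026) assume a unique optimistic minimizer. Arbel and Mairal (2022) and Boumal et al. (2026) establish differentiability properties of gradient-flow limits. We ask for the best Lipschitz constant over *all* randomized approximate selections.

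The closest work is Saxena and Aggarwal (2026), from which we take the approximate-response objective and the binary encoding. Their bounds on smoothness and on the hypergradient second moment are linear in the number of encoded samples. They point to weakening this dependence as a route to better complexity, and they prove no lower bound.

### 2.2 Stable Algorithms and Lipschitz Selections

Ahn et al. (2022) determine limits of reproducibility in convex optimization. Kumabe and Yoshida (2023) study randomized graph algorithms that are Lipschitz in Wasserstein distance. Exact selections from convex bodies need dimension-dependent Lipschitz constants (Przesławski and Yost, 1989). Our encoding cost is closely related to separating random partitions (Charikar et al., 1998; Lee and Naor, 2005), where the Euclidean rate $\sqrt d$ is classical. The new step here is the reduction from responses to encodings.

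The construction borrows the idea of a monotone chain from Carmon et al. (2020) and geometric block weights from Yue et al. (2023). It also uses Maurey's sampling argument (Pisier, 1981), the Johnson–Lindenstrauss lemma, Kirszbraun's theorem and Lasry–Lions regularization.

## 3 Problem Formulation

Throughout, $c,C>0$ are absolute constants that may change between occurrences. We write $\mathbb B(z,\beta)$ for a closed Euclidean ball and $\|\mu\|_1$ for the total variation norm of a signed measure. The upper-level variable $v$ ranges over a metric space $(\mathcal V,\operatorname{dist})$.

### 3.1 Approximate Responses and Their Sensitivity

Let $f(v,\theta)$ be a lower-level loss with $\theta\in\mathbb R^m$, and let $f^\star(v)=\inf_\theta f(v,\theta)>-\infty$.

**Assumption 1 (Lower-level regularity).** For some $\kappa\ge1$ and every $v$, the function $f(v,\cdot)$ has a $1$-Lipschitz gradient, $\|\nabla_\theta f(v,0)\|\le1$, and
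$$
f(v,\theta)-f^\star(v)\le\tfrac\kappa2\|\nabla_\theta f(v,\theta)\|^2\quad\text{for all }\theta. \tag{1}
$$

A *response* is a family $P=(P_v)$ of probability laws on $\mathbb R^m$. It is *$\delta$-accurate* if $\mathbb E_{P_v}[f(v,\theta)]-f^\star(v)\le\delta$ for every $v$. Its *sensitivity* is
$$
\mathsf S(P)=\sup_{|G|\le1,\ \operatorname{Lip}(G)\le1}\ \sup_{v\ne v'}
\frac{|\mathbb E_{P_v}G-\mathbb E_{P_{v'}}G|}{\operatorname{dist}(v,v')}.
$$
This is the worst Lipschitz constant of the induced upper objective. As in Saxena and Aggarwal (2026), upper losses are bounded and Lipschitz in $\theta$, and the response is chosen independently of the upper loss. A response may use complete knowledge of $f$ and unlimited computation.

A *signal* is a map $a:\mathcal V\to\mathbb R^d$. It is *normalized* if it is $1$-Lipschitz and $\|a(v)\|\le1$. Let $\mathcal F_\kappa$ consist of the functions $F:\mathbb R^d\times\mathbb R^m\to\mathbb R$, for any $m$, that have a jointly $1$-Lipschitz gradient and satisfy (1) in $\theta$ at every value of the first argument.

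For a normalized signal, $f(v,\theta)=F(a(v),\theta)$ satisfies Assumption 1 once the origin is moved to a minimizer of $F(0,\cdot)$. The quantity of interest is
$$
\mathsf S^\star_{\kappa,\delta}(a)=\sup_{F\in\mathcal F_\kappa}\ \inf\{\mathsf S(P):P\text{ is }\delta\text{-accurate for }F(a(\cdot),\cdot)\}.
$$

### 3.2 Encodings and Their Cost

A *$\beta$-encoding* of a signal $a$ is a family of probability laws $Q_v$ supported on $\mathbb B(a(v),\beta)$. The *encoding cost* is
$$
\mathsf E_\beta(a)=\beta\,\inf_Q\ \sup_{v\ne v'}\frac{\|Q_v-Q_{v'}\|_1}{\operatorname{dist}(v,v')}.
$$
It depends only on the signal. Composing $a$ with a $1$-Lipschitz map cannot increase it.

## 4 Proposed Approach

### 4.1 From Encodings to Responses

We encode each gradient query and tighten the accuracy geometrically. Late queries are more sensitive to $v$, but they move the output less.

**Algorithm 1 (Encoded gradient descent).** Set $\theta_0=0$, $K=\lceil2\kappa\log(\kappa/\delta)\rceil$ and $\beta_t=e^{-t/(4\kappa)}$. For $t=0,\dots,K-1$:

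1. Sample, at the current $v$, a $(\beta_t/2)$-encoding of the signal $\nabla_\theta f(\cdot,\theta_t)$.
2. Round the sample to a fixed lattice of covering radius $\beta_t/2$, obtaining $\widehat g_t$.
3. Set $\theta_{t+1}=\theta_t-\widehat g_t$.

Return $\theta_K$.

The rounding only serves to keep the set of possible iterates countable.

### 4.2 From Responses to Encodings

The reverse direction uses a problem from whose solutions an encoding can be read off. Put
$$
\Lambda=d^{C_0/\kappa}\log(2d).
$$
Here $C_0$, and $\kappa_0$ below, are sufficiently large absolute constants. In particular, $\Lambda=O(\log d)$ when $\kappa\ge\log d$.

**Lemma 1 (A PL problem that stores an encoding).** *Let $d\ge2$, $\kappa\ge\kappa_0$ and $\beta\in(0,1]$. There is $F\in\mathcal F_\kappa$, with $m\le d^C\log(2/\beta)$ and $\min_\theta F(z,\theta)=0$ for all $z$, and there are sub-probability measures $\mathcal M(\theta)$ on $\mathbb R^d$, such that*
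$$
\|\mathcal M(\theta)-\mathcal M(\theta')\|_1\le\frac{C\Lambda}\beta\|\theta-\theta'\|, \tag{2}
$$
$$
\mathcal M(\theta)\big(\mathbb B(z,\beta/2)\big)\ge\frac78-\frac{C\Lambda^2}{\beta^2}F(z,\theta)\qquad\text{whenever }\|z\|\le1. \tag{3}
$$

The readout $\mathcal M$ does not see $z$. Appendix B gives the construction.

## 5 Sensitivity Analysis

### 5.1 Upper and Lower Bounds

**Theorem 1 (Encoding is sufficient).** *Suppose Assumption 1 holds and $\delta\in(0,1/2]$. Suppose $\mathsf E_\beta(\nabla_\theta f(\cdot,\theta))<\overline{\mathsf E}$ for all $\theta$ and all $\beta\in[\frac12\sqrt{\delta/\kappa},1]$. With suitable encodings, Algorithm 1 defines a $\delta$-accurate response with*
$$
\mathsf S(P)\le C\kappa^{5/2}\log(\kappa/\delta)\,\overline{\mathsf E}.
$$

Appendix A contains the proof.

**Theorem 2 (Encoding is necessary).** *Let $F$ be the function in Lemma 1, and let $\delta\le c\beta^2/\Lambda^2$. For every metric space $\mathcal V$, every normalized signal $a:\mathcal V\to\mathbb R^d$, and every $\delta$-accurate response $P$ for $F(a(\cdot),\cdot)$,*
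$$
\mathsf E_\beta(a)\le8+C\Lambda\,\mathsf S(P).
$$
*The weaker accuracy condition $\mathbb E_{P_v}\min\{1,F(a(v),\theta)\}\le\delta$ suffices.*

Appendix B contains the proof.

### 5.2 The Optimal Sensitivity

The two theorems combine directly into the main characterization.

**Theorem 3 (Optimal sensitivity for every signal).** *For $d\ge2$, $\kappa\ge\kappa_0$, $\delta\in(0,1/2]$ and every normalized signal,*
$$
\frac c\Lambda\sup_{C\Lambda\sqrt\delta\le\beta\le1}\mathsf E_\beta(a)-1
\ \le\ \mathsf S^\star_{\kappa,\delta}(a)\ \le\
C\kappa^{5/2}\log\frac\kappa\delta\ \sup_{\frac12\sqrt{\delta/\kappa}\le\beta\le1}\mathsf E_\beta(a),
$$
*where an empty supremum is zero.*

For $\kappa=\Theta(\log d)$, the two sides agree up to polylogarithmic factors in sensitivity and accuracy. Nonconvexity is essential: if $F$ is $1/\kappa$-strongly convex in $\theta$, its exact minimizer has sensitivity at most $\kappa$ for every normalized signal.

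Encoding costs can be evaluated by elementary arguments, which Appendix C supplies.

**Proposition 1 (Three couplings).** *Let $\beta\le1/2$.*

*(a) Scalar rewards. Let $a(v)=\mathbb E_\zeta[r(\zeta;v)\psi(\zeta)]$, where $|r|\le1$, $\|\psi\|\le1$, and $r$ is $1$-Lipschitz in $v$. Then $\mathsf E_\beta(a)\le C$.*

*(b) Linear signals. Let $a(v)=Wv$ on the Euclidean unit ball of $\mathbb R^d$, with $\|W\|\le1$. Then $\mathsf E_\beta(a)\le C\|W\|_F$. If $\beta\le\|W\|_F/(2\sqrt d)$, then $\mathsf E_\beta(a)\ge\|W\|_F/4$.*

*(c) Signed mixture weights. Let $a(v)=v$ on the $\ell_1$ unit ball, with the $\ell_1$ metric. Then $\mathsf E_\beta(a)=\Theta(\min\{\sqrt d,1/\beta\})$.*

*The upper bounds also hold for $\beta\in(1/2,1]$.*

For $\kappa=\Theta(\log d)$ and sufficiently small $\delta$, Theorem 3 gives the following values, up to powers of $\log(d/\delta)$.

| How $v$ enters training | $1+\mathsf S^\star_{\kappa,\delta}$ |
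|---|---|
| Bounded scalar rewards | $1$ |
| Linear signal $Wv$ | $1+\lVert W\rVert_F$ |
| Signed mixture weights | $\min\{\sqrt d,\delta^{-1/2}\}$ |

**Remark 1 (Constrained problems).** Suppose an objective and its constraints are merely $1$-Lipschitz in the signal. Solve the problem at one encoded signal, with the constraints relaxed by $\beta$. This loses at most $2\beta$ in optimality and feasibility, and the sensitivity is at most the Lipschitz constant of the encoding. Theorem 2 shows that, apart from factors depending on $\beta$ and $\Lambda$, the PL condition offers no improvement on this bound.

**Remark 2 (Quadratic regularizers suffice).** Theorem 2 also holds, with different constants, for
$$
F^+(z,(\xi,\theta))=F(\xi,\theta)+\tfrac12\|\xi-z\|^2,
$$
where the signal is only the center of a regularizer. Indeed, $\|\nabla F\|^2\le2F$ gives $F(z,\theta)\le2F^+$, so responses to $F^+$ project to responses to $F$. It also gives $F^+\le3F+\|\nabla_\xi F^+\|^2$, so $F^+$ satisfies (1) in $(\xi,\theta)$ with constant $3\kappa$. Its gradient is $3$-Lipschitz.

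### 5.3 Consequences for Bilevel Reinforcement Learning

Let $v$ range over a Euclidean space, and suppose
$$
\nabla_\theta f(v,\theta)=h(\theta)+\mathbb E_{\zeta\sim\nu_\theta}[r(\zeta;v)\psi_\theta(\zeta)]. \tag{4}
$$
Here $h$ is known, $r$ is $C^1$ in $v$, $|r|\le1$, $\|\nabla_vr\|\le1$, and $\|\psi_\theta\|\le A$ with $A\ge1$. Finite-horizon policy gradients with bounded policy scores have this form: $\zeta$ is a trajectory together with a uniformly chosen time step.

Replace steps 1 and 2 of Algorithm 1 by $\widehat g_t=h(\theta_t)+n_t^{-1}\sum_i2B_i\psi_{\theta_t}(\zeta_i)$, with $n_t=\lceil16A^2/\beta_t^2\rceil$ independent samples. The signs follow the binary encoding $\mathbb P(B_i=\pm1\mid\zeta_i)=\frac12\pm\frac14r(\zeta_i;v)$. The score of batch $t$ is
$$
S_t=\sum_{i=1}^{n_t}\frac{B_i\nabla_vr(\zeta_i;v)}{2+B_ir(\zeta_i;v)}.
$$

**Theorem 4 (Hypergradient with polylogarithmic second moment).** *Suppose Assumption 1 and (4) hold, $\delta\le1/2$, and $G(v,\theta)$ is bounded and $C^1$ with $\|\nabla G\|\le1$. The response above is $\delta$-accurate and uses $\Theta(A^2\kappa^2/\delta)$ samples. The vector*
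$$
\widehat H=\nabla_vG(v,\theta_K)+\sum_{t<K}\big(G(v,\theta_K)-G(v,\theta_t)\big)S_t
$$
*is unbiased for the gradient of $v\mapsto\mathbb E_vG(v,\theta_K)$, and*
$$
\mathbb E\|\widehat H\|^2\le CA^2\kappa^5\log^2(\kappa/\delta).
$$

The proof, in Appendix D, combines growing batches (Friedlander and Schmidt, 2012) with history-dependent baselines (Schulman et al., 2015). For fixed $A$ and $\kappa$, the second moment is quadratic in the logarithm of the training length. The bound of Saxena and Aggarwal (2026), which needs no PL condition, is linear in that length.

The situation changes when $v$ parameterizes the policy.

**Corollary 1 (Upper-level parameters inside the policy).** *For every $d\ge2$ there is a one-state, two-action problem with policy $\pi_{v,\theta}$, where $\|v\|\le1$, $v\in\mathbb R^d$ and $\dim\theta\le d^C$, with the following properties. The policy score is bounded and Lipschitz in $(v,\theta)$, with absolute constants. Every response with expected suboptimality at most $c/\log^2(2d)$ within the policy class has sensitivity at least $c\sqrt d/\log(2d)-C$.*

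*Proof.* Take $F$ from Lemma 1 with $\beta=1/2$ and $\kappa=\max\{\kappa_0,\log d\}$. Let the first action pay $1$ and the second pay $0$. Set $\pi_{v,\theta}(1)=\frac34-\frac12\tanh F(v,\theta)$. The score bounds follow from smoothness and $\|\nabla F\|^2\le2F$. The suboptimality is $\frac12\tanh F\ge\frac14\min\{1,F\}$. Apply Theorem 2 and Proposition 1(b) with $W=I$. ∎

### 5.4 Proof Sketch of the Universality Theorem

**Step 1: Storing noisy samples.** The square root of the density of $N(z,I)$ is a unit vector that depends on $z$ in a dimension-free Lipschitz way. Its tensor square represents two independent samples. After $O(\log d)$ squarings, there are enough samples to locate $z$.

**Step 2: Forcing the squarings.** We use one block of variables per squaring. A block may be any suitably large positive mixture of vectors built from points near $z$, and each block pulls the next one toward such a mixture. All these vectors have nonnegative inner products, so later blocks cannot cancel the pull. This gives the PL inequality.

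**Step 3: Compressing.** Each mixture can be approximated with a constant number of terms. The logarithm of the number of relevant vectors therefore grows by a constant factor per block, and polynomial dimension suffices.

**Step 4: Reading the encoding.** We decompress a late block, square it, draw samples from the resulting density, and average them. This map is Lipschitz into total variation.

## 6 Conclusion

The best sensitivity of an approximate response, in the worst case over PL losses, is determined by the cost of encoding the signal. This explains why reward design admits dimension-free regular responses while general bilevel problems do not.

The lower bound has limits. It concerns responses chosen independently of the upper loss, so it does not cover optimistic or pessimistic selection. The hard function has large absolute constants, and we do not claim that it can be evaluated efficiently. The optimal powers of $\kappa$, and the sharp dependence on the lower-level dimension, remain open.

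## Appendix A. Proof of Theorem 1

Write $\Delta_t=f(v,\theta_t)-f^\star(v)$ and $\xi_t=\widehat g_t-\nabla_\theta f(v,\theta_t)$. Smoothness and (1) give
$$
\Delta_{t+1}\le(1-\kappa^{-1})\Delta_t+\tfrac12\|\xi_t\|^2,\qquad
\|\widehat g_t\|\le\sqrt{2\Delta_t}+\|\xi_t\|. \tag{5}
$$
Since $\Delta_0\le\kappa/2$ and $\|\xi_t\|\le\beta_t$, induction gives $\Delta_t\le\kappa\beta_t^2$. Hence $\Delta_K\le\delta$, and
$$
\|\theta_K-\theta_t\|\le(\sqrt{2\kappa}+1)\sum_{s\ge t}\beta_s\le12\kappa^{3/2}\beta_t. \tag{6}
$$

For each $t$ and each possible iterate, choose an encoding with Lipschitz constant at most $2\overline{\mathsf E}/\beta_t$. Couple the runs at $v$ and $v'$ maximally for as long as they agree. The first disagreement occurs at step $t$ with probability at most $\overline{\mathsf E}\operatorname{dist}(v,v')/\beta_t$. In that event, (6) bounds the distance between the outputs by $24\kappa^{3/2}\beta_t$. Summing over $t$ gives $\mathsf S(P)\le24\kappa^{3/2}K\overline{\mathsf E}$. ∎

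## Appendix B. Proof of Theorem 2

### B.1 Supporting Lemmas

**Lemma 2 (Constant success probability suffices).** *Let $a$ be $L_a$-Lipschitz. Let $\widetilde Q_v$ be sub-probability measures, $L$-Lipschitz in $\|\cdot\|_1$, with $\widetilde Q_v(\mathbb B(a(v),\beta/2))\ge1/2$. Then $\mathsf E_\beta(a)\le4\beta L+8L_a$.*

*Proof.* Multiply $\widetilde Q_v$ by the function $x\mapsto\operatorname{clip}_{[0,1]}(2-2\|x-a(v)\|/\beta)$. The resulting measures are supported on $\mathbb B(a(v),\beta)$, have mass at least $1/2$, and are $(L+2L_a/\beta)$-Lipschitz. Normalizing them multiplies distances by at most $4$. ∎

**Lemma 3 (Lasry–Lions regularization).** *Let $E$ be an $L$-Lipschitz function on a Euclidean space, and let $\varrho>0$. There is an $L$-Lipschitz function $\widetilde E$, with a $(7L/\varrho)$-Lipschitz gradient, such that $|\widetilde E-E|\le L\varrho$. Moreover, if $\langle\nabla E,u\rangle\le b$ almost everywhere on $\mathbb B(x,\varrho)$, then $\langle\nabla\widetilde E(x),u\rangle\le b$.*

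*Proof.* With $\mu=\varrho/(7L)$, define
$$
\widetilde E(x)=\max_p\min_q\Big\{E(x+p+q)+\frac{\|q\|^2}{4\mu}-\frac{\|p\|^2}{2\mu}\Big\}.
$$
This function is $L$-Lipschitz and within $\mu L^2$ of $E$. The function $\widetilde E(x)+\|x\|^2/(2\mu)$ is convex. Also,
$$
\widetilde E(x)-\frac{\|x\|^2}{2\mu}=\max_y\Big\{\omega(y)-\frac{\|y-2x\|^2}{4\mu}\Big\},
$$
where $\omega(y)=\min_q\{E(y+q)+\|q\|^2/(4\mu)\}-\|y\|^2/(4\mu)$ is concave. The left side is therefore concave, so $\nabla\widetilde E$ is $1/\mu$-Lipschitz.

The optimizations can be restricted to $\|q\|\le4\mu L$ and $\|p\|\le2\mu L$. By Fubini's theorem and continuity, the directional hypothesis gives $E(x'+tu)\le E(x')+tb$ for all $x'\in\mathbb B(x,6\varrho/7)$ and all small $t\ge0$. Hence $\widetilde E(x+tu)\le\widetilde E(x)+tb$. ∎

### B.2 The Construction

We first work at unit scale. Fix the absolute constants
$$
\tau=10^{-3},\quad\lambda=10^{-6},\quad R=\frac6\lambda,\quad
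M=\Big(\frac{2R}\tau\Big)^2,\quad\eta=\Big(\frac\tau{4R}\Big)^2,\quad\varrho=\frac\tau{100R}.
$$
Let $j=\lceil\log_2d\rceil+1$, let $T$ be an integer with $2\le T\le j$, and put $k=j+T$. Fix $\rho\ge1$ and a $\frac1{10}$-net $\Sigma$ of $\mathbb B(0,\rho)\subset\mathbb R^d$ with $|\Sigma|\le(21\rho)^d$. Write $z^\circ$ for the projection of $z$ onto this ball.

**Atoms and mixtures.** Let $q_\sigma$ be the density of $N(\sigma,I)$, and let $w_\sigma=\sqrt{q_\sigma}$. Then
$$
w_\sigma w_{\sigma'}=e^{-\|\sigma-\sigma'\|^2/8}\,q_{(\sigma+\sigma')/2}. \tag{7}
$$
For $0\le s\le k$, define finite families in $\mathcal H_s=L^2((\mathbb R^d)^{2^s})$ by
$$
\mathcal A_0=\{w_\sigma:\sigma\in\Sigma\},\qquad
\mathcal X_s=\Big\{\frac{w_1+\dots+w_M}{\|w_1+\dots+w_M\|}:w_i\in\mathcal A_s\Big\},\qquad
\mathcal A_{s+1}=\{x\otimes x:x\in\mathcal X_s\}.
$$
Repetitions are allowed, so $\mathcal A_s\subseteq\mathcal X_s$. All elements are nonnegative functions of unit norm.

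Each element is labeled by the expression that defines it. Its *leaves* are the points of $\Sigma$ that occur in this expression. Set
$$
D(z,x)=\max\{\|\sigma-z^\circ\|:\sigma\text{ is a leaf of }x\}.
$$

**Compression.** We have $\log|\mathcal X_s|\le M^{s+1}d\log(21\rho)$. By the Johnson–Lindenstrauss lemma (1984), there are unit vectors $\bar x\in\mathbb R^{m_s}$, with $m_s\le C\eta^{-2}\log|\mathcal X_s|$, such that
$$
|\langle\bar x,\bar x'\rangle-\langle x,x'\rangle|\le\eta\qquad(x,x'\in\mathcal X_s). \tag{8}
$$
In particular, $\langle\bar x,\bar x'\rangle\ge-\eta$.

**Defects.** For $y\in\mathbb R^{m_s}$, define
$$
p_s(z,y)=\min_{\alpha\ge0,\ \|\alpha\|_1\le R}\Big\{\Big\|y-\sum_{w\in\mathcal A_s}\alpha_w\bar w\Big\|+\sum_{w\in\mathcal A_s}\alpha_w\big(D(z,w)-2s-1\big)_+\Big\},
$$
$$
N_s(y)=\max_{x\in\mathcal X_s}\langle\bar x,y\rangle,\qquad e_s(z,y)=p_s(z,y)+(1-N_s(y))_+.
$$
The function $p_s$ is convex and $1$-Lipschitz in $y$, and $R$-Lipschitz in $z$. It satisfies $\|y\|-R\le p_s\le\|y\|$. We call block $s$ *settled* if $e_s\le4\tau$.

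**Couplings.** Let $\phi(t)=\log\operatorname{clip}_{[1/4,2R]}(t)$ and $\chi(t)=\operatorname{clip}_{[-3,3]}(t)$. Define
$$
b_0=\max_{\sigma\in\Sigma}\big\{\chi(\langle\bar w_\sigma,y_0\rangle)-20\|\sigma-z^\circ\|\big\},
$$
$$
b_s=\max_{x\in\mathcal X_{s-1}}\big\{\chi(\langle\overline{x\otimes x},y_s\rangle)+20\,\phi(\langle\bar x,y_{s-1}\rangle)\big\}\qquad(s\ge1).
$$
The function $E_s=e_s(z,y_s)-\lambda b_s$ is $2R$-Lipschitz in $(z,y_{s-1},y_s)$. Let $\widetilde E_s$ be its regularization from Lemma 3. Since $\lambda|b_s|\le\lambda(20\log(2R)+3)<\tau/2$ and $2R\varrho=\tau/50$,
$$
|\widetilde E_s-e_s|\le\tau. \tag{9}
$$

**The loss.** Let $\Psi(t)=\int_0^t\operatorname{clip}_{[0,1]}(u/\tau-2)\,du$ and $\gamma_s=e^{-s/T}/T$. For $\theta=(\theta_0,\dots,\theta_k)$, put $y_s=\theta_s/\sqrt{\gamma_s}$ and
$$
F_0(z,\theta)=\sum_{s=0}^k\gamma_sh_s,\qquad h_s=\Psi(\widetilde E_s)+\tfrac12(\|y_s\|-2R)_+^2.
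$$
By (9), an unsettled block has $h_s\ge\tau/2$.

### B.3 The PL Inequality

**Lemma 4 (Settled blocks are close to mixtures).** *If $e_s(z,y)\le4\tau$, then $1-4\tau\le\|y\|\le R+1$, and some $x\in\mathcal X_s$ satisfies*
$$
D(z,x)\le2s+2,\qquad\big\|y/\|y\|-\bar x\big\|\le11\tau.
$$

*Proof.* The norm bounds follow from $N_s(y)\le\|y\|\le R+p_s$. Let $\alpha$ attain $p_s$. It is nonzero because $\|y\|>4\tau$. It puts no mass on atoms with $D(z,w)>2s+2$, since deleting such mass strictly lowers the objective.

Sample $M$ atoms independently from $\alpha/\|\alpha\|_1$. By a variance bound, some outcome $w_1,\dots,w_M$ satisfies
$$
\Big\|\sum_w\alpha_w\bar w-\frac{\|\alpha\|_1}M\sum_i\bar w_i\Big\|\le\frac R{\sqrt M}=\frac\tau2.
$$
Write $\frac{\|\alpha\|_1}M\sum_iw_i=tx$, with $x\in\mathcal X_s$ and $0<t\le R$. The coefficients in this linear relation have absolute sum at most $2R$. By (8), its compressed version holds with error at most $2R\sqrt\eta=\tau/2$. Thus $\|y-t\bar x\|\le5\tau$, which gives $\|y/\|y\|-\bar x\|\le10\tau/\|y\|\le11\tau$. ∎

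**Lemma 5 (A descent direction that the next block cannot cancel).** *Suppose $s=0$ or block $s-1$ is settled. There is $w\in\mathcal A_s$ such that $u=R\bar w-y_s$ satisfies*
$$
\langle\nabla_{y_s}\widetilde E_s,u\rangle\le-\frac{e_s}2+\frac\tau{10},\qquad
\langle\nabla_{y_s}\widetilde E_{s+1},u\rangle\le\frac\tau{10}\quad(\text{if }s<k).
$$

*Proof.* If $s=0$, take $w=w_{\sigma_*}$ with $\|\sigma_*-z^\circ\|\le1/10$. Otherwise take $w=x_*\otimes x_*$, where $x_*$ is given by Lemma 4 for block $s-1$.

Consider a point $(z',y^-,y)$ within $\varrho$ of $(z,y_{s-1},y_s)$. Outside a null set, all functions involved are differentiable, $N_s(y)\ne1$, and the gradient of each finite maximum is that of a maximizing branch. Let $\partial$ denote the derivative in $y$ along $R\bar w-y$.

*The penalty.* Since $D(z',w)\le2s+1$, we have $p_s(z',R\bar w)=0$. Convexity gives $\partial p_s\le-p_s$.

*The coupling.* Let $w'$ be the atom in a maximizing branch of $b_s$. We claim that $\langle\bar w',\bar w\rangle\ge1/3$.

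For $s=0$, the range of $\chi$ has length $6$, so the maximizing $\sigma$ is within $0.4$ of $(z')^\circ$. Hence $\|\sigma-\sigma_*\|\le1$, and (7) and (8) give the claim.

For $s\ge1$, write $w'=x\otimes x$. We have $\|y^-/\|y^-\|-\bar x_*\|\le12\tau$ and $\langle\bar x_*,y^-\rangle\in[0.9,2R]$. Comparing the branches of $x$ and $x_*$ gives
$$
\langle\bar x,y^-\rangle\ge e^{-6/20}\langle\bar x_*,y^-\rangle\ge0.72\|y^-\|.
$$
Therefore $\langle x,x_*\rangle\ge0.7$, and $\langle\bar w',\bar w\rangle\ge0.49-\eta$.

Put $t=\langle\bar w',y\rangle$. Then $\partial b_s=\chi'(t)(R\langle\bar w',\bar w\rangle-t)$. This is always nonnegative, and $\lambda\,\partial b_s\ge2-3\lambda$ when $|t|<3$.

*Combining the terms.* If $N_s(y)>1$, then $\partial E_s\le-p_s=-e_s$. If $N_s(y)<1$, then $t<1$, and (8) gives $\partial(1-N_s)\le N_s+R\eta$. Hence
$$
\partial e_s\le-e_s+1+R\eta.
$$
If $t>-3$, the coupling term yields $\partial E_s\le-e_s$. If $t\le-3$, then $e_s\ge p_s\ge3-R\eta$, because every combination allowed in $p_s$ has inner product at least $-R\eta$ with $\bar w'$. In all cases, $\partial E_s\le-e_s/2$.

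*The next block.* At almost every point within $\varrho$ of $(z,y_s,y_{s+1})$, let $x$ be a maximizer in $b_{s+1}$, and now put $t=\langle\bar x,y\rangle$. Since $0\le\phi'\le4$ and $t\phi'(t)\le1$,
$$
\partial E_{s+1}=20\lambda\phi'(t)\big(t-R\langle\bar x,\bar w\rangle\big)\le20\lambda(1+4R\eta)\le21\lambda.
$$

Replacing $R\bar w-y$ by the fixed direction $u$ costs at most $2R\varrho=\tau/50$. Replacing $e_s(z',y)$ by $e_s(z,y_s)$ costs no more. Lemma 3 now gives both inequalities. ∎

**Lemma 6 (Smoothness and PL).** *The gradient of $F_0$ is jointly $C$-Lipschitz. For all $z$ and $\theta$,*
$$
0=\min_{\theta'}F_0(z,\theta')\le F_0(z,\theta)\le CT\|\nabla_\theta F_0(z,\theta)\|^2.
$$

*Proof.* Each $h_s$ has a $C$-Lipschitz gradient in $(z,y_{s-1},y_s)$. For an increment $(\dot z,\dot\theta)$, the absolute first-order Taylor remainder of $F_0$ is therefore at most
$$
C\sum_s\gamma_s\Big(\|\dot z\|^2+\frac{\|\dot\theta_{s-1}\|^2}{\gamma_{s-1}}+\frac{\|\dot\theta_s\|^2}{\gamma_s}\Big)\le C\|(\dot z,\dot\theta)\|^2.
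$$
Here the middle term is absent for $s=0$, and we used $\sum_s\gamma_s\le2$ and $\gamma_s\le\gamma_{s-1}$. This proves smoothness.

Put $\mu_s=\Psi'(\widetilde E_s)\in[0,1]$ and $\mu_{k+1}=0$. Then $\|\nabla_\theta F_0\|^2=\sum_s\gamma_s\|g_s\|^2$, where
$$
g_s=\mu_s\nabla_{y_s}\widetilde E_s+e^{-1/T}\mu_{s+1}\nabla_{y_s}\widetilde E_{s+1}+(\|y_s\|-2R)_+\frac{y_s}{\|y_s\|}.
$$
Let $s^*$ be the first index with $\mu_s=1$. If there is none, set $s^*=k+1$ and omit all terms with that index below. By (9), each block $s<s^*$ is settled and has $h_s=\tau\mu_s^2/2$.

Let $s\le s^*$ with $\mu_s>0$. Then $e_s\ge\tau$, and Lemma 5 applies. The last term of $g_s$ has nonpositive inner product with $u$, so
$$
\langle g_s,u\rangle\le-0.4\,e_s(\mu_s-\mu_{s+1}/4).
$$
Also $\|u\|\le2R+e_s\le Ce_s$. Consequently,
$$
\mu_s\le C\|g_s\|+\mu_{s+1}/4\qquad(s\le s^*), \tag{10}
$$
and this is trivially true when $\mu_s=0$.

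At $s=s^*$, (10) gives $\|g_{s^*}\|\ge c$. Hence $\gamma_{s^*}\le C\|\nabla_\theta F_0\|^2$.

For $s<s^*$, it gives $\mu_s^2\le C\|g_s\|^2+\mu_{s+1}^2/8$. Multiply by $\gamma_s$, use $\gamma_s\le2\gamma_{s+1}$, and sum. This yields
$$
\sum_{s<s^*}\gamma_sh_s\le C\|\nabla_\theta F_0\|^2.
$$

Finally, every block satisfies $\|g_s\|\ge\|y_s\|-6R$, so $h_s\le C(1+\|y_s\|^2)\le C(1+\|g_s\|^2)$. Since $\sum_{s\ge s^*}\gamma_s\le2T\gamma_{s^*}$, the remaining blocks contribute at most $CT\|\nabla_\theta F_0\|^2$.

The function $F_0(z,\cdot)$ is nonnegative and coercive. It has a minimizer, and the inequality just proved forces its value there to be zero. ∎

### B.4 The Readout

Put $\Gamma=e^{k/(2T)}$ and $r_0=2k+4$.

**Lemma 7 (Readout at unit scale).** *There are sub-probability measures $\mathcal M_0(\theta)$ on $\mathbb R^d$, $8\Gamma$-Lipschitz in $\|\cdot\|_1$, such that*
$$
\mathcal M_0(\theta)(\mathbb B(z,r_0))\ge\frac78-\frac{2\Gamma^2}\tau F_0(z,\theta)\qquad(\|z\|\le\rho).
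$$

*Proof.* Fix $s\in\{j+1,\dots,k\}$, and put $n=2^s\ge4d$.

*Decompression.* Choose a maximal subfamily of $\mathcal X_s$ whose compressed vectors are $\tau$-separated. By (8), $\|x-x'\|^2\le\|\bar x-\bar x'\|^2+2\eta$. Hence $\bar x\mapsto x$ is $2$-Lipschitz on this subfamily.

Kirszbraun's theorem (1934) states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Extend the map and project onto the unit ball of $\mathcal H_s$. The resulting map $U_s$ satisfies $\|U_s(\bar x)-x\|\le4\tau$ for every $x\in\mathcal X_s$. Set
$$
V_s(y)=U_s\big(y/\max\{\|y\|,1/2\}\big).
$$
This map is $4$-Lipschitz.

*Squaring.* The function $V_s(y)^2$ is a sub-probability density on $(\mathbb R^d)^n$. Let $\nu_s(y)$ be its image under the map that averages the $n$ points. By Cauchy–Schwarz, $\|V^2-V'^2\|_{L^1}\le2\|V-V'\|_{L^2}$ on the unit ball. Thus $\nu_s$ is $8$-Lipschitz.

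*Accuracy.* Suppose block $s$ is settled, and take $x$ from Lemma 4. Then $\|V_s(y_s)-x\|\le26\tau$.

The function $x$ is a nonnegative combination of products $w_{\sigma_1}\otimes\dots\otimes w_{\sigma_n}$ of its leaves. By (7), $x^2$ is a mixture of product Gaussians whose means are midpoints of leaves. Under each component, the average has law $N(\bar\sigma,I/n)$ with $\|\bar\sigma-z\|\le2s+2$. Since $d/n\le1/4$, Markov's inequality places the average in $\mathbb B(z,r_0)$ with probability at least $15/16$. Therefore
$$
\nu_s(y_s)(\mathbb B(z,r_0))\ge\tfrac{15}{16}-52\tau\ge\tfrac78.
$$

*Averaging over blocks.* Define $\mathcal M_0(\theta)=T^{-1}\sum_{s=j+1}^k\nu_s(y_s)$. Since $\gamma_s\ge1/(T\Gamma^2)$, Cauchy–Schwarz gives the Lipschitz constant $8\Gamma$. Each unsettled block contributes at least $\tau/(2T\Gamma^2)$ to $F_0$. So the fraction of these $T$ blocks that are unsettled is at most $2\Gamma^2F_0/\tau$. ∎

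### B.5 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* By Lemma 6, there are absolute constants $C_1,C_2$ with $F_0/C_1\in\mathcal F_{C_2T}$. Take $\kappa_0\ge2C_2$ and $T=\min\{j,\lfloor\kappa/C_2\rfloor\}$. Then $\Gamma r_0\le C\Lambda$.

Set $\varepsilon=\beta/(2r_0)$ and $\rho=1/\varepsilon$, and define
$$
F(z,\theta)=\frac{\varepsilon^2}{C_1}F_0(z/\varepsilon,\theta/\varepsilon).
$$
This rescaling preserves the smoothness and PL constants of $F_0/C_1$. Let $\mathcal M(\theta)$ be the image of $\mathcal M_0(\theta/\varepsilon)$ under multiplication by $\varepsilon$. Lemma 7 gives (2) and (3). Since $k\le2j$,
$$
m=\sum_sm_s\le CM^{k+1}d\log(21\rho)\le d^C\log(2/\beta).\qquad∎
$$

*Proof of Theorem 2.* Put $\widetilde Q_v=\mathbb E_{\theta\sim P_v}\mathcal M(\theta)$. The left side of (3) is nonnegative, and we may take $C\Lambda^2/\beta^2\ge1$. Hence (3) remains true with $\min\{1,F\}$ in place of $F$. For small enough $c$, it follows that $\widetilde Q_v(\mathbb B(a(v),\beta/2))\ge1/2$.

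Let $\varphi$ be measurable with $|\varphi|\le1$. By (2),
$$
G(\theta)=\frac\beta{C\Lambda}\int\varphi\,d\mathcal M(\theta)
$$
is bounded by $1$ and is $1$-Lipschitz. Taking the supremum over $\varphi$ gives
$$
\|\widetilde Q_v-\widetilde Q_{v'}\|_1\le\frac{C\Lambda}\beta\,\mathsf S(P)\operatorname{dist}(v,v').
$$
Lemma 2 completes the proof. ∎

## Appendix C. Proof of Proposition 1

For the upper bounds, we construct laws with mean squared error at most $\beta^2/8$. Markov's inequality and Lemma 2 then apply.

**(a)** Average $n=\lceil32/\beta^2\rceil$ independent vectors $2B\psi(\zeta)$, where $\mathbb P(B=\pm1\mid\zeta)=\frac12\pm\frac14r(\zeta;v)$. The mean squared error is at most $4/n$. Each pair $(\zeta,B)$ contributes Kullback–Leibler divergence at most $\operatorname{dist}(v,v')^2/3$. By Pinsker's inequality, the law is $\sqrt n$-Lipschitz.

**(b)** Assume $W\ne0$. Output $W(v+sZ)$, where $Z\sim N(0,I)$ and $s=\beta/(\sqrt8\|W\|_F)$. This law is $1/s$-Lipschitz, and $L_a\le\|W\|_F$.

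The lower bound is Assouad's argument. In singular-vector coordinates, write $W=\operatorname{diag}(s_1,\dots,s_d)$. Put $h=2\beta/\|W\|_F$, and let $v$ be uniform on $\{\pm h\}^d$, which lies in the unit ball. Guess the sign of $v_i$ from coordinate $i$ of the encoding. A wrong guess contributes at least $h^2s_i^2$ to the squared error. Hence
$$
\sum_is_i^2\,\mathbb P(\text{guess }i\text{ is wrong})\le\beta^2/h^2=\|W\|_F^2/4.
$$
Some coordinate therefore has error probability at most $1/4$. Along some cube edge in that direction, $\|Q_v-Q_{v'}\|_1\ge1$. Thus $\mathsf E_\beta(a)\ge\beta/(2h)=\|W\|_F/4$.

**(c)** The Gaussian encoding from (b) gives $C\sqrt d$. Alternatively, draw the $i$th coordinate vector times $\operatorname{sign}(v_i)$ with probability $|v_i|$, and draw zero with the remaining probability. The average of $n=\lceil8/\beta^2\rceil$ draws has mean squared error at most $1/n$, and its law is $2n$-Lipschitz. This gives $C/\beta$.

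For the lower bound, use the cube argument on $d'=\min\{d,\lfloor1/(4\beta^2)\rfloor\}$ coordinates, with $h=2\beta/\sqrt{d'}$. This cube lies in the $\ell_1$ unit ball, and we obtain $\mathsf E_\beta(a)\ge\sqrt{d'}/4$. ∎

## Appendix D. Proof of Theorem 4

A sum of $n$ independent centered vectors, each of norm at most $b$, has fourth moment at most $3n^2b^4$. Given the past, the summands of $n_t\xi_t$ are centered with norm at most $3A$. The summands of $S_t$ are centered with norm at most $1$. Therefore
$$
\|\xi_t\|_{L^4}\le\beta_t,\qquad\|S_t\|_{L^4}\le6A/\beta_t.
$$
Apply Minkowski's inequality to (5). The induction in Appendix A gives $\|\Delta_t\|_{L^2}\le\kappa\beta_t^2$, which proves accuracy. It also gives
$$
\|\theta_K-\theta_t\|_{L^4}\le12\kappa^{3/2}\beta_t.
$$
The sample count is the geometric sum $\sum_{t<K}n_t=\Theta(A^2\kappa^2/\delta)$.

The iterates are functions of the sampled pairs $(\zeta_i,B_i)$. The joint law of these pairs depends on $v$ only through finitely many sign probabilities, all in $[1/4,3/4]$. Differentiating under the integral, as in Saxena and Aggarwal (2026), shows that the hypergradient equals
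$$
\mathbb E_v\Big[\nabla_vG(v,\theta_K)+G(v,\theta_K)\sum_{t<K}S_t\Big].
$$
Each $S_t$ is centered given the past, so $\mathbb E[G(v,\theta_t)S_t]=0$. Hence $\widehat H$ is unbiased. Finally, Hölder's inequality gives
$$
\|\widehat H\|_{L^2}\le1+\sum_{t<K}\|\theta_K-\theta_t\|_{L^4}\|S_t\|_{L^4}\le1+72A\kappa^{3/2}K.
$$
Substituting $K=\lceil2\kappa\log(\kappa/\delta)\rceil$ proves the bound. ∎
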